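# Closing the Retraining Gap in Online Quantization with log D Extra Bits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online quantizer gives each arriving vector a code that is never recomputed, while a retrained quantizer may re-encode the whole database. We determine, to leading order, how many extra bits per vector remove the gap between them. The stream is an arbitrary sequence of known length in the unit ball of $\mathbb R^D$, fixed in advance, and a vector is decoded from its code alone. Fix a distortion floor $0<\delta\le1/4$. With $\log_2D+O(\log\log(D/\delta))$ extra bits, a randomized online index has expected mean distortion at most the larger of $\delta$ and the distortion of the best quantizer in hindsight. Conversely, $\log_2D-O(\log\log D)$ extra bits are necessary in the worst case over code sizes and stream lengths, even to match a product quantizer. The optimal index needs exponential time and space. A variant with logarithmic overhead keeps a polynomial-size additive decoder. Against product quantizers with subspaces of fixed dimension, we obtain the same guarantee in expected polynomial time with at most $2\log_2D+O(\log\log(D/\delta))$ extra bits.

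**CCS CONCEPTS:** Information systems → Nearest-neighbor search; Theory of computation → Online algorithms.

**KEYWORDS:** Additive Quantization, Product Quantization, Online Update, Beam Search, Lower Bounds

## 1 INTRODUCTION

A quantization index replaces every database vector by a short code, and answers queries from the codes. When the database grows and its distribution drifts, the index can be retrained. Retraining needs the original vectors and rewrites every code, so it is costly at scale.

Online product quantization [20] and online additive quantization [17] avoid this cost by freezing old codes and updating only the codebooks. Liu et al. [17] set the goal of closing the gap to the retrained index. Their regret bound, however, contains a term proportional to the number of steps at which the online code differs from the optimal one, and this number is not controlled. It remained unclear whether frozen codes can ever be as accurate as retraining, and at what cost.

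We measure that cost in bits. Suppose the retrained quantizer has $M$ codebooks of $K$ codewords, and hence codes of $R=M\log_2K$ bits. We give the online index $R+b$ bits and require its expected distortion to be no larger than that of the globally optimal retrained quantizer, down to a floor $\delta\le1/4$ per vector. Streams lie in the unit ball, are fixed in advance, and have known length $T$. Our contributions are as follows.

- **The overhead is $\log_2D$ bits to leading order.** An exponential-time index achieves $b=\log_2D+O(\log\log(D/\delta))$ against every $R$-bit quantizer (Theorem 1). For suitable $M$, $K$ and exponentially large $T$, every index needs $b\ge\log_2D-O(\log\log D)$, even if its decoder is fitted in hindsight (Theorem 3).
- **The decoder can remain additive.** With $b=\log_2(MKDR)+O(\log\log(D/\delta))$, a code is a short header followed by an ordinary additive code (Theorem 1). Encoding still takes exponential time. Taking $\delta=1/T$ gives expected regret at most $1$, with no mismatch term and no bound on the norms of the optimal codewords.
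- **Product quantizers can be matched efficiently.** If the subspaces have dimension $d$, then $b=\log_2(MD)+O(\log\log(D/\delta))$ is achieved in expected time $(D/\delta)^{O(d)}$ per vector (Theorem 2). This is polynomial for fixed $d$, although finding the optimal product quantizer is NP-hard already for $d=2$ [18].

## 2 RELATED WORKS

### 2.1 Quantization for Evolving Databases

Product quantization (PQ) [13] concatenates codewords from orthogonal subspaces, and additive quantization (AQ) [3] sums unrestricted codewords. Their online versions [17, 20] never revisit a code. DeDrift [4] and CoDEQ [1] instead reassign some old vectors.

Freezing codes is also the model of online $k$-means with irrevocable cluster identifiers. Liberty et al. [15] obtain a logarithmic competitive ratio with polylogarithmically more clusters, and Bhaskara and Ruwanpathirana [5] obtain a constant ratio. In these terms, we show that $O(kD\log^3(D/\delta))$ clusters give ratio one above the floor, and that $\Omega(kD/\log^4D)$ are necessary for some $k$.

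In regret minimization for $k$-means [8] and in zero-delay source coding [11, 16], the reconstruction may depend on the time step. Our lower bound concerns decoders that see only the code, and does not apply to those models.

### 2.2 Techniques

Offline, logarithmically more facilities suffice to match the optimal $k$-median cost [7, 21]. Online non-metric facility location is solved by multiplicative updates and rounding [2, 6], and Liberty et al. [15] raise the facility price as clusters open. Algorithm 1 builds on these ideas. Its new step is to tie the price to the accumulated savings, so that the savings cancel the regret.

Algorithm 2 uses multiplicative weights on fractional centers [9], uniform mixing [12] and lazy resampling [10]. Its search is related to the branching-process analysis of tree codes [14] and to hashed, tail-biting trellis quantizers [19].

## 3 PRELIMINARY

We write $\log$ for $\log_2$. The stream $y_1,\dots,y_T$ lies in the unit ball of $\mathbb R^D$ and does not depend on the algorithm's random choices. The length $T$ is known, and $0<\delta\le1/4$.

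A quantizer is a finite set of reconstructions. The class $\mathrm{VQ}(k)$ contains all sets of at most $k$ points. The class $\mathrm{AQ}(M,K)$ contains the sets $\{W^\top x\}$, where $W\in\mathbb R^{MK\times D}$ and $x$ ranges over concatenations of $M$ one-hot vectors of length $K$. In $\mathrm{PQ}(M,K)$, the $m$-th codebook is supported on the $m$-th group of $d=D/M$ consecutive coordinates. In the theorems, $K\ge2$ is a power of two. For a class $\mathcal Q$, put
$$\mathrm{OPT}_t(\mathcal Q)=\inf_{Z\in\mathcal Q}\sum_{s\le t}\operatorname{dist}(y_s,Z)^2 .$$

A *frozen index* assigns a fixed-length code $x_t$ to $y_t$ before seeing $y_{t+1}$, and never changes it. At time $t$ it holds a decoder $\mathrm{dec}_t$ from codes to $\mathbb R^D$. Its loss is
$$\mathrm{Loss}_t=\sum_{s\le t}\|y_s-\mathrm{dec}_t(x_s)\|^2 .$$
The index *$\delta$-matches* $\mathcal Q$ if, for every stream and every $t\le T$,
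$$\mathbb E\,\mathrm{Loss}_t\le\max\{\mathrm{OPT}_t(\mathcal Q),\ \delta T\}.\tag{1}$$

In our algorithms the reconstruction of a stored code never changes. Each algorithm also reserves a *zero code*, which decodes to $0$ and is used whenever the error would otherwise exceed $1$.

**Table 1: Notations**

| Notation | Meaning |
|---|---|
| $M$, $K$ | number of codebooks, and codewords per codebook |
| $R=M\log K$ | code length of the retrained quantizer |
| $\mathcal C$, $N$ | finite set of candidates, and its size |
| $\ell_t(c)\in[0,1]$ | squared error of candidate $c$ at step $t$, truncated at $1$ |
| $\ell_t(P)$ | $\min_{c\in P}\ell_t(c)$, or $1$ if $P$ is empty |
| $f_t$, $G_t$ | price and accumulated savings |

## 4 ONLINE QUANTIZATION WITH EXTRA BITS

We first describe a general method, and then an efficient one for product quantization.

### 4.1 A Pool That Pays for Itself

The general index keeps a growing pool of candidates. A candidate is either a single point or a whole codebook matrix $W$. A vector is encoded by the pool position of its best candidate, followed in the second case by its best additive code.

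Algorithm 1 maintains the pool. At each step it raises a threshold $r$ and increases the weight of every candidate whose error is below $r$. It stops when these candidates have total weight one. The price $f_t$ controls how fast weights grow.

**Algorithm 1: Self-Financed Pool**

*Input:* $N\ge3$ candidates, an integer $k\ge1$, and $0<\varepsilon\le1/3$.

Set $H=\ln N$, $\sigma=\varepsilon T$, $G_0=0$ and $w_0(c)=1/N$. Put $\Lambda=\ln(1/\varepsilon)$ and $\mu=\Lambda\,(1+kH\log(1+1/\varepsilon))$. Draw independent exponential variables $E_c$ of rate $\Lambda$. At step $t$:

1. Set $f_t=(\sigma+G_{t-1})/(kH)$ and
$$\varphi_t(r)=\sum_{c:\,\ell_t(c)<r}w_{t-1}(c)\,e^{(r-\ell_t(c))/f_t}.$$
2. Let $\alpha_t=\max\{r\in[0,1]:\varphi_t(r)\le1\}$.
3. Set $w_t(c)=w_{t-1}(c)\,e^{(\alpha_t-\ell_t(c))_+/f_t}$.
4. Set $g_t=\int_0^{\alpha_t}\varphi_t(r)\,dr$ and $G_t=G_{t-1}+g_t$.
5. Add every $c$ with $w_t(c)\ge E_c$ to the pool, subject to a size cap of $3\mu$. Encode with the resulting pool $P_t$.

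The maximum in step 2 exists because $\varphi_t$ is nondecreasing and left-continuous, with $\varphi_t(0)=0$.

### 4.2 Tables for Product Quantization

For PQ we treat the subspaces separately. Each subspace has a grid $\mathcal C\subset\mathbb R^d$ of $N$ candidates, a distribution $\nu_t$ on the grid, and a table of $Q$ slots holding independent samples from $\nu_t$. Put
$$\theta=\frac1{4M},\qquad K'=K\Big(1+\frac1M\Big),\qquad H=\ln\big((4M+1)N\big),\qquad\sigma=\frac{\varepsilon T}{MK}.$$
Let $Q$ be the least multiple of $K(M+1)$ that is at least $(MK'/\varepsilon)^2$. Then $Q/K'$ is an integer.

**Algorithm 2: Table Update in One Subspace**

Start with $\nu_1$ uniform and $G_0=0$. After $y_t$ has been encoded, let $\ell_t$ be the truncated error in this subspace.

1. Let $\alpha_t=\max\{r\in[0,1]:K'\nu_t\{\ell_t<r\}\le1\}$ and $u_t(c)=(\alpha_t-\ell_t(c))_+$.
2. Set $g_t=\sum_c\nu_t(c)u_t(c)$, $f_t=\theta(\sigma+G_{t-1})/H$ and $G_t=G_{t-1}+g_t$.
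3. Set
$$\nu_{t+1}(c)=\frac{\nu_t(c)\,(1+u_t(c)/f_t)+\theta g_t/(f_tN)}{1+(1+\theta)g_t/f_t}.\tag{2}$$
4. Write $\nu_{t+1}=(1-\gamma_t)\nu_t+\gamma_tq_t$, where $1-\gamma_t$ is the reciprocal of the denominator in (2). Independently, rewrite each slot with probability $\gamma_t$ by a sample from the distribution $q_t$.

The initial tables and all rewrites are recorded, with the rewrites in one global order. A reconstruction uses one slot from each of the $M$ tables. Its code includes a *counter* $j$, the total number of rewrites that these $M$ slots have received so far. At any later time, replaying the first $j$ rewrites of these slots recovers their contents at encoding time. A single counter therefore serves all $M$ subspaces.

### 4.3 Beam Search on a Hashed Tree

Naming $M$ slots directly would take $M\log Q$ bits. We name them through a word $v\in[K]^M$.

Draw independent hash functions $h_0,\dots,h_M$ from pairwise independent families, with $h_0$ taking values in $[M]$ and the others in $[Q]$. Random affine functions of the input bits, modulo the size of the range, suffice. Also draw independent uniform permutations $\pi_1,\dots,\pi_M$ of $[Q]$. The word $v$ names the slots
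$$s_m(v)=\pi_m\big(h_m(h_0(v),v_1,\dots,v_m)\big),\qquad m=1,\dots,M.$$

To encode $y_t$, let $A_m$ be the $Q/K'$ slots of table $m$ with the smallest errors, breaking ties by position. Start a beam with all $M$ possible values $r$ of $h_0$. At level $m$, extend each element by all $K$ symbols, and keep the extensions with $\pi_m(h_m(r,v_1,\dots,v_m))\in A_m$. Return the first complete word that satisfies $h_0(v)=r$.

We keep $\lceil7\ln(1/\varepsilon)\rceil$ independent copies of this structure and use the first that succeeds. The code consists of $v$, the number of the copy, and the counter. If all copies fail, we use the zero code.

### 4.4 Complexity Analysis

We count operations on real numbers, with the parameters chosen in Section 5. Neither algorithm stores old vectors.

Algorithm 1 keeps one weight per candidate, so its time and space are exponential. When the candidates are codebook matrices, its decoder has polynomial size and adds $M$ codewords. It is an additive quantizer with enlarged codebooks, so a least-squares refit to the stored codes can only lower its loss.

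Algorithm 2 and the beam search take expected time and space $(D/\delta)^{O(d)}$, independently of $T$. Decoding takes time polynomial in $D$ and $\log(1/\delta)$.

## 5 THEORETICAL RESULTS

### 5.1 Background

We use two elementary facts. First, let $a>0$ and $0\le z_i\le a+z_1+\dots+z_{i-1}$ for all $i$. Since $z\le\log(1+z)$ on $[0,1]$,
$$\sum_i\frac{z_i}{a+z_1+\dots+z_{i-1}}\le\log\Big(1+\frac1a\sum_iz_i\Big).\tag{3}$$
Second, a sum $X$ of independent Bernoulli variables with $\mathbb EX\le\mu$ satisfies
$$\Pr[X>3\mu]\le2^{-3\mu}\,\mathbb E2^X\le e^{-\mu}.\tag{4}$$

The next lemma supplies the candidates. Its case $M=K=1$ is a grid of single points.

**Lemma 1.** *For $M,K\ge1$ and $0<\varepsilon\le1$, there is a family of at most $(20\sqrt D\,K^M/\varepsilon)^{MKD}$ quantizers in $\mathrm{AQ}(M,K)$ with the following property. Every $Z\in\mathrm{AQ}(M,K)$ has a representative $Z'$ in the family such that, for all $\|y\|\le1$,*
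$$\min\{1,\operatorname{dist}(y,Z')^2\}\le\operatorname{dist}(y,Z)^2+\varepsilon .$$

One more bit removes a small additive regret.

**Lemma 2.** *Suppose a frozen index has fixed reconstructions, errors at most $1$, and $\mathbb E\,\mathrm{Loss}_t\le\mathrm{OPT}_t(\mathcal Q)+\delta^2T/(2D^2)$ for all streams and all $t$. Then it $\delta$-matches $\mathcal Q$ with one more bit, which says whether to add a fixed random vector to the reconstruction.*

Both lemmas are proved in the Appendix.

### 5.2 Matching the Retrained Quantizer

**Lemma 3.** *For any losses $\ell_1,\dots,\ell_T:\mathcal C\to[0,1]$ fixed in advance, any nonempty set $C^*$ of at most $k$ candidates, and any $t\le T$, Algorithm 1 satisfies*
$$\mathbb E\sum_{s\le t}\ell_s(P_s)\le\sum_{s\le t}\ell_s(C^*)+3\varepsilon T .$$
*Its pool has size $O(k\ln N\log^2(1/\varepsilon))$.*

*Proof.* The weights that change at step $s$ have sum $\varphi_s(\alpha_s)\le1$ after the change. Hence all weights stay in $[1/N,1]$. Prices are nondecreasing, so every candidate satisfies
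$$\sum_{s\le t}(\alpha_s-\ell_s(c))_+=\sum_{s\le t}f_s\ln\frac{w_s(c)}{w_{s-1}(c)}\le f_tH .$$
Also $\alpha_s\le\ell_s(C^*)+\sum_{c\in C^*}(\alpha_s-\ell_s(c))_+$. By the choice of price,
$$\sum_{s\le t}\alpha_s\le\sum_{s\le t}\ell_s(C^*)+kHf_t\le\sum_{s\le t}\ell_s(C^*)+\sigma+G_t.\tag{5}$$

Ignore the cap for now. Let $m_s(r)$ be the total $w_s$-weight of $\{c:\ell_s(c)<r\}$. The pool misses this set with probability $e^{-\Lambda m_s(r)}$.

For $r\le\alpha_s$ we have $m_s(r)\ge\varphi_s(r)$. For $\alpha_s<r\le1$ we have $m_s(r)\ge\lim_{r'\downarrow\alpha_s}\varphi_s(r')\ge1$. Convexity gives $e^{-\Lambda z}\le1-z+\varepsilon$ on $[0,1]$. Therefore
$$\mathbb E\,\ell_s(P_s)=\int_0^1e^{-\Lambda m_s(r)}dr\le\alpha_s-g_s+\varepsilon.\tag{6}$$
Sum (6) and apply (5). The term $G_t$ cancels, leaving an excess of at most $2\varepsilon T$.

It remains to account for the cap. Integrating $\varphi_s$ shows that step $s$ adds total weight exactly $g_s/f_s$. This increase is at most $1$, so $g_s\le f_s\le\sigma+G_{s-1}$. Also $G_T\le T$. By (3), the final total weight is
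$$1+kH\sum_s\frac{g_s}{\sigma+G_{s-1}}\le1+kH\log(1+1/\varepsilon).$$
The weights are deterministic. The size of the uncapped pool is thus a sum of independent Bernoulli variables with mean at most $\mu$. By (4), it exceeds the cap with probability at most $e^{-\mu}\le\varepsilon$. This adds at most $\varepsilon T$ to the expected loss. ∎

**Theorem 1.** *There are randomized frozen indexes with the following guarantees.*

*(a) For every $k$, an index with $O(kD\log^3(D/\delta))$ possible codes $\delta$-matches $\mathrm{VQ}(k)$. For $k=2^R$, its code length is at most*
$$R+\log D+3\log\log(D/\delta)+O(1).$$

*(b) An index $\delta$-matches $\mathrm{AQ}(M,K)$ using an $R$-bit additive code and a header that selects the codebook matrix. The header length is at most*
$$\log(MKDR)+3\log\log(D/\delta)+O(1).$$

*Proof.* Put $\varepsilon=\delta^2/(8D^2)$. For (a), take the single points of Lemma 1 as candidates, so that $\ln N=O(D\log(D/\delta))$. For (b), take $k=1$ and the quantizers of Lemma 1, so that $\ln N=O(MKDR\log(D/\delta))$.

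In both cases, Lemmas 1 and 3 give expected loss at most $\mathrm{OPT}_t+4\varepsilon T$. Lemma 2 then gives (1). The code lengths follow from the pool size in Lemma 3. In (b), the vector of Lemma 2 is absorbed into the first codebook, so its bit is part of the header. ∎

### 5.3 Efficient Matching of Product Quantizers

In one subspace, define the fractional loss
$$F_t(\nu)=\int_0^1\big(1-K'\nu\{\ell_t<r\}\big)_+dr .$$
In Algorithm 2, $F_t(\nu_t)=\alpha_t-K'g_t$. If $\hat\nu$ is the empirical distribution of a table, then $F_t(\hat\nu)$ is the mean error of its best $Q/K'$ slots.

**Lemma 4.** *Assume $\sigma\ge H/\theta^2$. For every nonempty set $C^*$ of at most $K$ candidates and every $t\le T$, Algorithm 2 satisfies*
$$\sum_{s\le t}F_s(\nu_s)\le\sum_{s\le t}\ell_s(C^*)+K\sigma,\qquad\sum_{s\le T}\gamma_s\le5MH\log(1+M/\varepsilon).$$

*Proof.* Induction in (2) gives $\nu_s(c)\ge\theta/((1+\theta)N)=e^{-H}$. Thus $H+\ln\nu_s(c)$ lies in $[0,H]$. Since prices are nondecreasing, summation by parts yields
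$$\sum_{s\le t}f_s\ln\frac{\nu_{s+1}(c)}{\nu_s(c)}\le f_tH\le\theta(\sigma+G_t).$$
The assumption gives $f_s\ge1/\theta$, so $u_s(c)/f_s\le\theta$. Using $z/(1+z)\le\ln(1+z)\le z$ in (2), we get
$$f_s\ln\frac{\nu_{s+1}(c)}{\nu_s(c)}\ge\frac{u_s(c)}{1+\theta}-(1+\theta)g_s .$$
Combining the two inequalities,
$$\sum_{s\le t}u_s(c)\le(1+\theta)(1+2\theta)G_t+\sigma\le(1+1/M)G_t+\sigma .$$
Now sum $\alpha_s\le\ell_s(C^*)+\sum_{c\in C^*}u_s(c)$ over $s$ and subtract $K'G_t$. This proves the first claim.

For the second, $\gamma_s\le(1+\theta)g_s/f_s\le5MHg_s/(\sigma+G_{s-1})$. Since $F_s\ge0$, we have $g_s\le1/K\le\sigma$, and hence $G_T/\sigma\le M/\varepsilon$. Apply (3). ∎

**Lemma 5.** *Fix sets $A_1,\dots,A_M\subseteq[Q]$ of size $Q/K'$. One copy of the beam search succeeds with probability at least $1/7$, and its expected beam width is at most $M$ at every level. Conditional on success, the slot returned in table $m$ is uniform in $A_m$.*

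*Proof.* Put $a=1/K'$, so that $Ka=M/(M+1)$. The expected width at level $m$ is $M(Ka)^m\le M$.

Let $X$ count the words $v$ with $s_m(v)\in A_m$ for all $m$. The search succeeds exactly when $X>0$. We have $\xi:=\mathbb EX=(Ka)^M\ge1/e$.

Consider two distinct words. If their values of $h_0$ differ, both are counted with probability $a^{2M}$. The values agree with probability $1/M$. In that case both are counted with probability $a^{2M-i}$, where $i<M$ is the length of their longest common prefix. There are at most $K^{2M-i}$ ordered pairs with this prefix length. Hence
$$\mathbb EX^2\le\xi+\xi^2+\frac1M\sum_{i=0}^{M-1}(Ka)^{2M-i}\le2\xi+\xi^2 .$$
By Cauchy–Schwarz, $\Pr[X>0]\ge\xi/(2+\xi)>1/7$.

The search depends on $\pi_m$ only through the set $\pi_m^{-1}(A_m)$. Given these sets and the hash functions, $\pi_m$ is a uniform bijection from $\pi_m^{-1}(A_m)$ to $A_m$. The returned slot is therefore uniform. ∎

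**Theorem 2.** *Let $D=Md$. A randomized frozen index $\delta$-matches $\mathrm{PQ}(M,K)$ with code length at most*
$$R+\log(MD)+3\log\log(D/\delta)+O(1),$$
*using $(D/\delta)^{O(d)}$ expected operations per vector.*

*Proof.* Put $\varepsilon=\delta^2/(10D^2)$. In each subspace, use the grid of Lemma 1 with accuracy $\varepsilon/M$. It has $N=(D/\delta)^{O(d)}$ points. If $K\ge N$, use the whole grid as a fixed codebook and apply Lemma 2. So assume $K<N$.

We may also assume $T\ge T_0:=16M^3KH/\varepsilon$, which is the hypothesis of Lemma 4. Otherwise, feed each vector $\lceil T_0/T\rceil$ times and keep the code of a uniformly random repetition.

Let
$$V=\max\{5MH\log(1+M/\varepsilon),\ \ln(MQ/\varepsilon)\}=O(D\log^2(D/\delta)).$$
If a slot would be rewritten more than $3V$ times, stop updating and use the zero code from then on. By Lemma 4, (4) and a union bound over the $MQ$ slots, this has probability at most $\varepsilon$. The counter never exceeds $3MV$. Together with the number of the copy, this gives the stated code length.

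Consider the process without this stopping rule. At time $t$, the slots of a table are independent samples from $\nu_t$. The empirical mass of any set has standard deviation at most $1/\sqrt Q$. Thus
$$\mathbb EF_t(\hat\nu_t)\le F_t(\nu_t)+K'/\sqrt Q\le F_t(\nu_t)+\varepsilon/M .$$
The tables are independent of the hash functions and permutations, so Lemma 5 applies conditionally on them. All copies fail with probability at most $\varepsilon$. On success, the expected truncated error in each subspace is its $F_t(\hat\nu_t)$. Because of the zero code, the total error is at most the sum of these truncated errors.

Now sum over time and subspaces, and apply Lemma 4. There are five sources of excess loss: the grid, the terms $K\sigma$, table sampling, search failure, and the stopping rule. Each contributes at most $\varepsilon T$. Since $5\varepsilon=\delta^2/(2D^2)$, Lemma 2 gives (1).

Finally, $N$, $Q$, $V$ and $T_0$ are all $(D/\delta)^{O(d)}$. Each copy of the search makes $O(M^2K)$ hash evaluations in expectation. This gives the running time. ∎

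### 5.4 Lower Bound

We need an alphabet for which describing one letter completely is essentially the best use of $\log K$ bits. The following lemma is proved in the Appendix. Relative entropy is measured in nats.

**Lemma 6.** *For every sufficiently large power of two $K$, there are unit vectors $z_1,\dots,z_K\in\mathbb R^n$, with $n=O(\log^3K)$, such that every distribution $p$ on $[K]$ satisfies*
$$\ln K\cdot\Big\|\sum_ip_iz_i\Big\|^2\le\mathrm{KL}(p\,\|\,\mathrm{uniform})+K^{-1/4}.$$

**Theorem 3.** *Let $M$ be a sufficiently large multiple of $4$, and let $K\ge M^4$ be a power of two. Let $D=Md$ with $d\ge2n$, where $n$ is from Lemma 6, and let $T=(M/4)K^{2M}$. Consider any randomized frozen index with at most $SK^M$ codes, $S\ge1$, and an arbitrary final decoder. There are a stream and a quantizer in $\mathrm{PQ}(M,K)$ with loss $L^*\ge3T/8$ such that*
$$\mathbb E\,\mathrm{Loss}_T\ge L^*+\frac T{2R}\log\frac M{512\,S\log M}.$$

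*Proof.* We construct a random stream, so by averaging we may assume that the index is deterministic. We work with unscaled vectors and divide them by $\sqrt{2M}$ at the end. Put $\lambda=\ln K\ge4$ and $J=M/4$.

*The stream.* Each of the $M$ subspaces contains a pair of orthogonal $n$-dimensional blocks. There are $J$ phases, numbered $0,\dots,J-1$. Initially all $2M$ blocks are on. Between consecutive phases, one block is switched off permanently. It is chosen uniformly from the pairs whose two blocks are both still on.

Phase $j$ lists, in a fixed order, every vector that has a letter $z_i$ in each block that is on, and zero elsewhere. Each vector is repeated $K^j$ times, so every phase has $K^{2M}$ entries.

Every pair has a block that stays on throughout. Using the alphabet of one such block in each subspace gives a product quantizer. Its *gain* $\|y\|^2-\|y-\hat y\|^2$ equals $M$ on every vector. Its scaled error in phase $j$ is $(M-j)/(2M)\ge3/8$. Let $L^*$ be its scaled loss.

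*The gain of the index.* For a code $x$ used in phase $j$, let $p_{jx}$ be the fraction of the phase that receives it, and let $\mu_{jx}$ be the mean of those vectors. Both are determined by the first $j$ switches. Let $c_x$ be the final reconstruction of $x$. The mean gain on these vectors is
$$\Gamma_{jx}=\|\mu_{jx}\|^2-\|\mu_{jx}-c_x\|^2 .$$
Write $\langle\cdot\rangle$ for the average over $(j,x)$ with weights $p_{jx}/J$. The scaled excess loss is $T(M-\langle\Gamma\rangle)/(2M)$.

Within phase $j$, the distribution of the vectors with code $x$ has relative entropy at most $\ln(1/p_{jx})$ with respect to the uniform product distribution. This relative entropy is at least the sum of those of the block marginals. Apply Lemma 6 to each block that is on. Since $2MK^{-1/4}\le2$, we obtain
$$p_{jx}\,e^{\lambda\|\mu_{jx}\|^2}\le e^2.\tag{7}$$

*An informative code soon becomes outdated.* Call $(j,x)$ *heavy* if $\|\mu_{jx}\|^2\ge3M/4$. For $i\ge j$, let $\Delta_{jx}(i)$ be the squared norm of $\mu_{jx}$ on the blocks that are off in phase $i$. Define
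$$\omega_{jx}=\sum_{i=j}^{J-1}e^{-\Delta_{jx}(i)}$$
if $(j,x)$ is heavy, and $\omega_{jx}=1$ otherwise.

Condition on the first $j$ switches, and let $(j,x)$ be heavy. Each block carries squared norm at most $1$ of $\mu_{jx}$. At any later switch, fewer than $M/2$ blocks are ineligible, so the eligible blocks carry squared norm at least $M/4$. The block that is switched off therefore carries at least $1/8$ in conditional expectation.

Since $e^{-z}\le1-z/2$ on $[0,1]$, each switch multiplies the expectation of $e^{-\Delta_{jx}}$ by at most $15/16$. Summing the geometric series gives
$$\mathbb E\langle\omega\rangle\le16.\tag{8}$$

*One reconstruction serves few phases.* Fix the stream and a code $x$, and consider only the phases in which $x$ is heavy. Put $\beta_j=e^{-2\|\mu_{jx}-c_x\|^2}$. For $i>j$, the vector $\mu_{ix}$ vanishes on the blocks that are off in phase $i$. Hence
$$\Delta_{jx}(i)\le\|\mu_{jx}-\mu_{ix}\|^2\le2\|\mu_{jx}-c_x\|^2+2\|\mu_{ix}-c_x\|^2 .$$
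As $\Delta_{jx}(j)=0$, it follows that $\omega_{jx}\ge1+\beta_j\sum_{i>j}\beta_i\ge\beta_j(1+\sum_{i>j}\beta_i)$. Using $\lambda\ge4$, and then (3) in reverse order,
$$\sum_j\frac{e^{-\lambda\|\mu_{jx}-c_x\|^2}}{\omega_{jx}}\le\sum_j\frac{\beta_j}{1+\sum_{i>j}\beta_i}\le\log(1+J).\tag{9}$$

*Combining the bounds.* If $(j,x)$ is not heavy, then $\Gamma_{jx}-M\le-M/4$. For the heavy terms, use (7) and sum (9) over the at most $SK^M$ codes. For every stream,
$$\Big\langle\frac{e^{\lambda(\Gamma-M)}}{\omega}\Big\rangle\le\frac{e^2S\log(1+J)}{J}+K^{-M/4}\le\frac{32\,S\log M}{M}.$$
By Jensen's inequality and (8),
$$\lambda\,\mathbb E\langle\Gamma-M\rangle\le\ln\mathbb E\Big\langle\frac{e^{\lambda(\Gamma-M)}}{\omega}\Big\rangle+\ln\mathbb E\langle\omega\rangle\le\ln\frac{512\,S\log M}{M}.$$
Multiplying by $-T/(2M\lambda)$ bounds the expected excess loss as claimed. Some stream attains at least this average. ∎

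Let $b^*(D,\delta)$ be the least integer $b\ge0$ such that, for all $M$, $K$ and $T$, some frozen index with $M\log K+b$ bits $\delta$-matches $\mathrm{AQ}(M,K)$ in dimension $D$.

**Corollary 1.** *For $D\ge4$ and $0<\delta\le1/4$,*
$$\log D-4\log\log D-O(1)\ \le\ b^*(D,\delta)\ \le\ \log D+3\log\log(D/\delta)+O(1).$$

*Proof.* The upper bound is Theorem 1(a), since $\mathrm{AQ}(M,K)\subseteq\mathrm{VQ}(2^R)$.

For the lower bound we may assume that $D$ is large. Let $K$ be the least power of two with $K\ge M^4$, and choose a multiple of four $M=\Theta(D/\log^3D)$ such that $2Mn\le D$. Pad the stream of Theorem 3 with zero coordinates. If $2^b<M/(512\log M)$, then
$$\mathbb E\,\mathrm{Loss}_T>L^*\ge\max\{\mathrm{OPT}_T(\mathrm{AQ}(M,K)),\ \delta T\},$$
which contradicts (1). ∎

## 6 CONCLUSION AND FUTURE WORK

For a fixed distortion floor, and in the worst case over code sizes, never re-encoding costs $(1+o(1))\log D$ bits per vector. With that overhead, an online index is in expectation as accurate as optimal retraining. Logarithmic overhead also suffices with an additive decoder, and in polynomial time against product quantizers of fixed subspace dimension.

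The sharp constant is attained here only with an exponentially large decoder. It is open whether an additive decoder or an efficient algorithm can attain it. It is also open whether fewer extra bits suffice when $R$ is much smaller than $D$. Our guarantees concern distortion on streams fixed in advance. Adaptive streams, search recall and empirical performance remain to be studied.

## A PROOFS OF AUXILIARY LEMMAS

### A.1 Proof of Lemma 1

Put $\eta=\varepsilon/(3\sqrt D)$. Given $W$, record whether $(W^\top x)_i\ge\tau$ for every code $x$, every coordinate $i$, and every multiple $\tau$ of $\eta$ in $[-3,3]$.

For one coordinate, these are $q\le K^M(6/\eta+1)$ affine inequalities in $MK$ variables. The standard bound for hyperplane arrangements allows at most $\sum_{j\le MK}\binom qj\le(q+1)^{MK}$ truth patterns. Since $q+1\le20\sqrt DK^M/\varepsilon$, the number of complete records is within the stated bound. Choose one matrix for each record that occurs.

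Let $W'$ represent $W$. If $\operatorname{dist}(y,Z)>1$, there is nothing to prove. Otherwise the nearest point $W^\top x$ has all coordinates in $[-2,2]$. Each coordinate of $W'^\top x$ lies in the same grid interval, so the two points are within distance $\varepsilon/3$. The squared error grows by at most $2\varepsilon/3+\varepsilon^2/9\le\varepsilon$. ∎

### A.2 Proof of Lemma 2

Put $a=\delta/D$. Draw $v$ uniformly from the $2D$ vectors $\pm ae_i$, independently of the index. Add $v$ to a reconstruction whenever this lowers the error.

For a residual $r$, the error falls by $(2\langle r,v\rangle-a^2)_+$. For each coordinate, keep only the sign that agrees with $r_i$. Since $\|r\|_1\ge\|r\|\ge\|r\|^2$, the expected decrease is at least
$$\frac1{2D}\sum_i\big(2a|r_i|-a^2\big)\ge\frac aD\|r\|^2-\frac{a^2}2 .$$
Let $B=\max\{\mathrm{OPT}_t(\mathcal Q),\delta T\}$. The new expected loss is at most
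$$\Big(1-\frac\delta{D^2}\Big)B+\frac{\delta^2T}{2D^2}+\frac{\delta^2T}{2D^2}\le B .$$
∎

### A.3 Proof of Lemma 6

Put $\lambda=\ln K$ and $\rho=1/(10\lambda)$. We use the standard random construction of a small-bias code. Identify $[K]$ with $\mathbb F_2^{\log K}$, draw independent uniform nonzero vectors $a_1,\dots,a_n$, and set
$$z_i=n^{-1/2}\big((-1)^{\langle a_j,i\rangle}\big)_{j\le n}.$$
These unit vectors sum to zero. For $i\ne i'$, the product $\langle z_i,z_{i'}\rangle$ is an average of $n$ independent signs with mean $-1/(K-1)$. By Hoeffding's inequality and a union bound, some choice with $n=O(\lambda/\rho^2)$ makes all these products at most $\rho$ in absolute value.

Write $\mu=\sum_ip_iz_i$, $s=\sum_ip_i^2$ and $\kappa=\mathrm{KL}(p\,\|\,\mathrm{uniform})$.

*Case 1: $\max_ip_i\le2/3$.* Since $\mu=\sum_i(p_i-1/K)z_i$, Pinsker's inequality gives
$$\|\mu\|^2\le s+\rho\Big(\sum_i|p_i-1/K|\Big)^2\le s+2\rho\kappa .$$
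Every summand of $\kappa=\sum_i\big(p_i\ln(Kp_i)-p_i+1/K\big)$ is nonnegative. For large $K$, the inequality $\ln(Kz)-1\ge\frac54\lambda z$ holds at $z=e^2/K$ and at $z=2/3$. By concavity it holds between them. Thus $\kappa\ge\frac54\lambda(s-e^2/K)$, and for large $K$,
$$\lambda\|\mu\|^2\le\tfrac45\kappa+e^2\lambda/K+\tfrac15\kappa\le\kappa+K^{-1/4}.$$

*Case 2: $\max_ip_i=1-v$ with $v<1/3$.* Here $1-s\ge2v(1-v)\ge4v/3$. Since $\rho\le1/16$,
$$\|\mu\|^2\le s+\rho(1-s)\le1-\tfrac54v .$$
Let $h$ be the binary entropy in nats. Fano's inequality gives $\kappa\ge\lambda-h(v)-\lambda v$. Therefore
$$\lambda\|\mu\|^2-\kappa\le h(v)-\lambda v/4\le\ln(1+e^{-\lambda/4})\le K^{-1/4}.$$
∎
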